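\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{Condition}{Condition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cC}{\mathcal C}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}

\title{\bf Offset-GKnock: Optimal controlled variable selection for partially linear models without smoothness bounds}
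\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The finite-sample false discovery rate (FDR) guarantee of generalized knockoffs in partially linear models treats the nonparametric component as an exact spline. We propose a procedure, Offset-GKnock, that controls the FDR for a fixed design, an unknown noise level $\sigma$, and every function with at most $m$ monotone pieces. Neither continuity nor a bound on the size of the function is needed. We also determine the cost of this guarantee. For Gaussian designs with $p\le(1/2-c)n$ features, $p_1$ signals, $1\ll p_1\ll p$ and $\sqrt n\le m\le cn$, the signal strength needed for full power at smooth functions has order
\[
\sigma\sqrt{\frac{\log(p/p_1)}{n}}+\frac{\sigma\, m^{3/4}}{n^{7/8}\sqrt{p_1}}.
\]
Offset-GKnock attains this rate, and no valid procedure improves on it. When the second term is negligible, it attains the sharp constant $\sqrt2$ in the first. Every knockoff filter with the sign-flip property loses a factor $\sqrt{p_1}$ in the second term. The results concern statistical optimality, and we do not give a polynomial-time implementation.
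\end{abstract}

\noindent\textbf{Keywords}: False discovery rate; Generalized knockoffs; Minimax lower bound; Partially linear models; Shape constraints

\section{Introduction}

Partially linear models (PLM) describe the effects of interest by regression coefficients and leave the effect of a confounding variable unspecified \citep{EGRW}. We study the model
\begin{equation}\label{plm}
Y_i=x_i\T\beta+g(U_i)+\varepsilon_i,\qquad i=1,\dots,n,
\end{equation}
where $x_i\in\R^p$ and $U_i\in\R$ are observed, the errors are independent $N(0,\sigma^2)$, and $\beta$, $g$ and $\sigma$ are unknown. The aim is to select the $p_1$ nonzero coordinates of $\beta$ while controlling the false discovery rate (FDR) of \citet{BH}, conditionally on the design.

For linear models, \citet{BC15} achieved this in finite samples with fixed-X knockoffs. \citet{Su} extended the method to PLM. Their Stab-GKnock procedure projects out a spline basis and then applies the generalized knockoffs of \citet{LSK}. Their Theorem 3 states finite-sample FDR control. Their Theorem 4 states that the power tends to one under mutual incoherence, for signals of larger order than $\sqrt{\log p/n}$. The analysis sets the spline approximation error to zero, so it covers only functions in the chosen spline space. \citet{W25} and \citet{W26} proposed further knockoff schemes for PLM, and \citet{YZL} developed debiased inference.

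Two related lines of work allow for misspecification. \citet{BCS} and \citet{Zh} bound the FDR of the knockoff threshold when the null signs are only approximately fair. Bias-aware inference \citep{Do,AKK} gives finite-sample confidence intervals for one coefficient, given $\sigma$ and a known convex symmetric class for $g$, such as a H\"older ball of known radius. We are not aware of a fixed-design FDR guarantee for an infinite-dimensional class of functions that needs no such constants, or of lower bounds on its cost.

In this paper, the only assumption on $g$ needed for FDR control is that it has at most $m$ monotone pieces. Our results are as follows.
\begin{enumerate}
\item Offset-GKnock controls the FDR in finite samples over this class, with arbitrary feature importance scores (Theorem \ref{thFDR}). The knockoff+ guarantee for exact splines is a special case.
\item At smooth $g$, it has asymptotically full power for signals of larger order than $\sigma\psi_n$, where
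\begin{equation}\label{rate}
\psi_n=\sqrt{\frac{\log(ep/p_1)}{n}}+\frac{m^{3/4}}{n^{7/8}\sqrt{p_1}},
\end{equation}
and this rate is optimal (Theorems \ref{thPower} and \ref{thLower}).
\item For isotropic Gaussian designs and $m=o(\sqrt n\{p_1\log(p/p_1)\}^{2/3})$, the threshold is exactly $\sigma\sqrt{2\log(p/p_1)/n}$, as if $g$ and $\sigma$ were known. The order of this bound on $m$ is sharp (Corollary \ref{cor}).
\item Filters with the sign-flip property need signals of order $\sigma m^{3/4}n^{-7/8}$, however many signals there are (Theorem \ref{thFlip}).
\end{enumerate}
For example, take $p=n/4$ and $p_1=n^{4/5}$, and let $g$ change direction at a small constant fraction of the design points. Offset-GKnock still reaches the threshold of the linear model, while sign-flip filters need signals of order $\sigma n^{-1/8}$. The reason is that all null statistics are biased by the same function. It can corrupt any one of them, but not many at once.

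Several ingredients are borrowed. The treatment of unfair signs is from \citet{BC19}, and shifted knockoff statistics were used for composite nulls by \citet{PX}. Maximizing over a confidence set for a nuisance parameter is due to \citet{BB}. \citet{KK} show that monotonicity can replace smoothness bounds in inference on a regression function. The gain from a bias shared by all hypotheses is known in sensitivity analysis; see \citet{FS} and, for false discovery proportions, arXiv:2512.06601. Our use of fourth moments and of moment matching follows \citet{CV}, who found the rate for detecting a sparse mean with unknown variance. The boundary $\sqrt{2\log(p/p_1)}$ is known for sequence models \citep{AC,ACR}.

Section \ref{pre} reviews generalized knockoffs and states the problem. Section \ref{metho} presents the procedure and its guarantees, Section \ref{opt} gives the lower bounds, and Section \ref{concl} concludes. The proofs are in the Supplementary material at the end of the paper.

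\section{Preliminaries}\label{pre}

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|x\|_{(k)}$ for the Euclidean norm of the $k$ entries of $x$ that are largest in absolute value. Put
\[
\TV(x)=\sum_{i<n}|x_{i+1}-x_i|,\qquad \|x\|_*=\max_k\Big|\sum_{i\le k}x_i\Big|,\qquad \ell_k=\log(ep/k).
\]
If the entries of $y$ sum to zero, summation by parts gives $\|y\|_*=\sup\{y\T x:\TV(x)\le1\}$. Let $\cU_k$ be the set of vectors in $\{0,\pm1\}^p$ with $k$ nonzero entries. Let $L$ be the symmetric matrix with $x\T Lx=\sum_{i<n}x_ix_{i+1}$, so that $\|L\|\le1$ and $\tr L=0$. The constants $c,C$ may change from line to line.

We order the data so that $U_1<\dots<U_n$ and identify $g$ with the vector $(g(U_i))_{i\le n}$. Then \eqref{plm} reads $Y=X\beta+g+\varepsilon$.

\subsection{Review of generalized knockoffs}

Let $Z\in\R^{n\times K}$ be a spline basis matrix and $Q$ the projection onto $\col(Z)^\perp$. Put $X^*=QX$ and $\Sigma^*=(X^*)\T X^*$. Assume that $\Sigma^*$ is invertible and $n\ge2p+K$. For $S=\diag(s_1,\dots,s_p)$ with $0\prec S\preceq2\Sigma^*$, set
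\begin{equation}\label{ko}
\wt X=X^*\{I-(\Sigma^*)^{-1}S\}+O\{2S-S(\Sigma^*)^{-1}S\}^{1/2}.
\end{equation}
Here $O$ is drawn uniformly from the $n\times p$ matrices with orthonormal columns orthogonal to both $Z$ and $X$. We regard it as part of the design. Then $\wt X\T\wt X=\Sigma^*$ and $\wt X\T X^*=\Sigma^*-S$.

The matrix $E=(X^*-\wt X)(2S)^{-1/2}$ has orthonormal columns $E_j$, and $E\T X=(S/2)^{1/2}$. Define $D=E\T Y$ and $Y^\perp=(Q-EE\T)Y$. The variables $Y^\perp,D_1,\dots,D_p$ are independent, and
\begin{equation}\label{D}
D_j\sim N\big(\sqrt{s_j/2}\,\beta_j+E_j\T g,\ \sigma^2\big).
\end{equation}
Swapping a feature with its knockoff changes the sign of $D_j$. Hence a knockoff statistic with the sufficiency and antisymmetry properties has the form $w_j\sign(D_j)$, where $w$ is a function of $Y^\perp$ and $(|D_j|)_j$; see also \citet{LF}.

\subsection{Spline approximation bias in PLM}

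If $g\in\col(Z)$, then $E\T g=0$ and the null signs are fair coins. This is the case described by equation (2.13) of \citet{Su}. For other functions, $E_j\T g$ biases the signs.

Smoothness alone cannot remove the difficulty. For any $b$ there is a polynomial with $g(U_i)=x_i\T b$ for all $i$. The parameters $(0,g)$ and $(b,0)$ then give the same law of $Y$. So a procedure with FDR at most $q$ for all smooth $g$ has power at most $q$, and some quantitative restriction on $g$ is necessary.

\subsection{Problem setup}

Let $\cM_m$ be the set of $h\in\R^n$ for which there are break points $1=i_0<\dots<i_l=n$, $l\le m$, such that $h$ is monotone on each $[i_{r-1},i_r]$. The break points, directions, slopes and jump sizes are all unknown. We take $\sqrt n\le m\le n$. Smaller values are covered by $m=\lceil\sqrt n\rceil$, for which \eqref{rate} has the order of its first term.

Let $\cS=\{j:\beta_j\ne0\}$, $p_1=|\cS|$ and $\beta_{\min}=\min_{j\in\cS}|\beta_j|$. For a selected set $\wh\cS$, put
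\[
{\rm FDR}=\EE\frac{|\wh\cS\setminus\cS|}{|\wh\cS|\vee1},\qquad {\rm Power}=\EE\frac{|\wh\cS\cap\cS|}{p_1}.
\]
We call a possibly randomized procedure \emph{$m$-valid} at a design if ${\rm FDR}\le q$ for all $\beta\in\R^p$, $g\in\cM_m$ and $\sigma>0$.

\section{Methodology}\label{metho}

\subsection{Allowing for the nonparametric bias: Offset-GKnock}

Split the nominal level as $q=\alpha+q_1+q_2$. The procedure has three steps.

\medskip\noindent
\textbf{Step 1: Construct shifted knockoff statistics.}
Let $a\in\R^p$ be any function of $Y^\perp$. Let $w\in\R^p$ be any function of $Y^\perp$ and the vector $|D-a|=(|D_j-a_j|)_j$. Both may use independent randomization. Put
\begin{equation}\label{W}
W_j=w_j\sign(D_j-a_j).
\end{equation}
For instance, $w$ may be the selection probability difference of \citet{Su}, computed with the response $Y^\perp+E|D-a|$.

\medskip\noindent
\textbf{Step 2: Construct a confidence set for $g$.}
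Let $M$ be the projection onto $\col[Z,X,\wt X]^\perp$. Put $A=L-\lambda I$ with $\lambda=\tr(LM)/\tr M$, and $z_i=(MY)_i/\sqrt{M_{ii}}$, where $0/0=0$. The statistics
\[
\Gamma_1=\|z\|^2,\qquad \Gamma_2=(MY)\T A(MY),\qquad \Gamma_3=\|z\|_4^4
\]
measure the scale, autocorrelation and tail weight of the residuals. Their laws do not depend on $\beta$. The idea is that a piecewise monotone vector is either autocorrelated or concentrated on its break points, so it cannot pass for noise unless it is small.

Put $\Delta=(m/\sqrt n)^{3/4}$. For $1\le k\le p$ and $u\in\cU_k$, let $t_u^2=6k\ell_k+2\log(4/\alpha)$, and let $v_u$ attain
\begin{equation}\label{omega}
\omega(u)=\min_{v\in\col(M)}\big\{t_u\|v\|+\sqrt n\,\Delta\,\|Eu-v\|_*\big\}.
\end{equation}
Thus $v_u\T Y$ estimates the pooled bias $(Eu)\T g$ from the residuals. Let $\cC$ be the set of $h\in\cM_m$ for which some $\sigma'>0$ satisfies
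\begin{align}
|\Gamma_i-\EE_{h,\sigma'}\Gamma_i|&\le\{6\var_{h,\sigma'}(\Gamma_i)/\alpha\}^{1/2},\quad i=1,2,3,\label{t1}\\
|v_u\T(Y-h)|&\le\sigma't_u\|v_u\|\quad\text{for all }u.\label{t2}
\end{align}
The moments in \eqref{t1} are computed under $g=h$ and $\sigma=\sigma'$. The set $\cC$ depends on $Y$ only through $MY=MY^\perp$.

\medskip\noindent
\textbf{Step 3: Select the threshold with an offset.}
Define the offset
\begin{equation}\label{N}
N(t)=\max_{h\in\cC}\big|\{j:|w_j|\ge t,\ w_j(E_j\T h-a_j)>0\}\big|,
\end{equation}
with $\max\emptyset=0$. It is the largest number of statistics that a single plausible function can bias beyond their shifts. With $R(t)=|\{j:W_j\ge t\}|$ and $\mathcal W=\{|w_j|:w_j\neq0\}$, let
\begin{equation}\label{Thr}
T=\min\big\{t\in\mathcal W:\ 1+|\{j:W_j\le-t\}|\le q_1R(t),\ \ N(t)\le q_2R(t)\big\},
\end{equation}
with $\min\emptyset=\infty$. The selected set is $\wh\cS=\{j:W_j\ge T\}$.

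\subsection{Offset-GKnock algorithm}

For the power analysis we make the following choices. Write $\bar X=(X^*+\wt X)/2$. Since $\bar X\T E=0$, the vector $\bar X\T Y$ is a function of $Y^\perp$.

\medskip\noindent
\textbf{Algorithm 1.} \emph{Input:} the data, positive levels $\alpha,q_1,q_2$, integers $\sqrt n\le K\le m$, and $\gamma\in(0,1)$.
\begin{enumerate}
\item Let $Z$ consist of the indicators of $K$ consecutive blocks whose sizes differ by at most one.
\item Construct $\wt X$ by \eqref{ko} with $s_j=2\gamma n$. If this is infeasible, return $\emptyset$.
\item Compute the pilot estimator $\wh b=\wh b^{(0)}=(\bar X\T\bar X)^{-1}\bar X\T Y$.
\item Compute \eqref{W} with $w=\wh b$ and $a=\sqrt{\gamma n}\,\wh b/2$.
\item Compute $T$ by \eqref{N} and \eqref{Thr}, and return $\wh\cS$.
\end{enumerate}

To reach the sharp constant we refine the pilot by the usual debiasing step \citep{ZZ}. Let $\wh\sigma^2=\|MY\|^2/\tr M$. Let $\wt b$ be a sparsest vector with $\|\wh b^{(0)}-\wt b\|_{(k)}\le4\wh\sigma\sqrt{k\ell_k/(\gamma n)}$ for all $k$, and put
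\begin{equation}\label{b1}
\wh b^{(1)}=\wt b+\frac{\bar X\T(Y-\bar X\wt b)}{(1-\gamma)n}.
\end{equation}
Neither pilot uses $p_1$ or $\sigma$.

\subsection{Theoretical results}

We first record the coverage of the confidence set.

\begin{lemma}[Coverage]\label{cover}
For all $\beta$, $\sigma>0$ and $g\in\cM_m$, we have $\PP(g\in\cC)\ge1-\alpha$.
\end{lemma}

\begin{theorem}[FDR control of Offset-GKnock]\label{thFDR}
For every design that admits the knockoffs \eqref{ko}, and every choice of $a$ and $w$ in Step 1, Offset-GKnock is $m$-valid. More generally, if $\cC$ is any set computed from $Y^\perp$, then
\[
{\rm FDR}\le\EE\frac{|\{j\in\wh\cS:w_j\beta_j\le0\}|}{|\wh\cS|\vee1}\le\PP(g\notin\cC)+q_1+q_2 .
\]
\end{theorem}

The middle term also counts a discovery as false when $\sign(w_j)$ is the wrong direction. Both results are proved in S.2.

\begin{remark}
Take $\cC=\col(Z)$, $a=0$ and $\alpha=q_2=0$. Then $N\equiv0$, and Theorem \ref{thFDR} becomes the knockoff+ guarantee of \citet{Su} for exact splines and statistics of the form \eqref{W}.
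\end{remark}

\begin{remark}
Computing \eqref{N} for the set in Step 2 is a combinatorial problem. The proof of Theorem \ref{thFDR} allows $N$ to be replaced by any upper bound computed from $Y^\perp$ and $w$. If a bound $\|Qg\|\le\rho$ is known and $a_jw_j\ge0$, the offset for that ball is found by sorting. It is the largest number of terms $a_j^2$ with $|w_j|\ge t$ whose sum is below $\rho^2$.
\end{remark}

For the power analysis, let $n\to\infty$ with $\alpha,q_1,q_2,\gamma$ fixed and $K=o(n)$. None of the following conditions is needed for FDR control.

\begin{Condition}[Minimal eigenvalue condition]\label{C1}
$\lambda_{\min}(\Sigma^*/n)\ge2\gamma$.
\end{Condition}

\begin{Condition}[Separation condition]\label{C2}
There are constants $C_0\ge1$ and $\nu\in(0,1/4]$ such that, for all $K\le k\le\nu n$ and $h\in\cM_k$,
\[
\|Qh\|^2\le C_0\Psi_k(h),\qquad \Psi_k(h)=(Mh)\T A(Mh)+4\|Mh\|_{(4k)}^2 .
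\]
\end{Condition}

\begin{Condition}[Approximation condition]\label{C3}
$\|Qg\|\le C_1\sigma$ for a constant $C_1$.
\end{Condition}

Condition \ref{C2} says that regressing out the features does not make a piecewise monotone vector look like noise. Condition \ref{C3} holds for fixed $\sigma$ and a fixed Lipschitz $g$ whenever each block spans an interval of length $O(1/K)$, since then $\|Qg\|^2=O(n/K^2)$. The design conditions hold for correlated Gaussian features, whose means may depend on $U$.

\begin{proposition}[Gaussian designs]\label{gauss}
Let $X=F+G\Sigma_0^{1/2}$, where $G$ has independent $N(0,1)$ entries given $U$, and $F$ is determined by $U$. Suppose that $\|QF\|=o(\sqrt n)$, $\lambda_{\min}(\Sigma_0)\ge c_0$ and $p\le(1/2-c_0)n$ for some $c_0>0$. There are $\gamma_0,C_0,\nu$, depending only on $c_0$, such that Conditions \ref{C1} and \ref{C2} hold with probability tending to one for every $\gamma\le\gamma_0$.
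\end{proposition}

Put $c_*=\min\{\nu,(500C_0^2)^{-2}\}$. Note that $\psi_n=\sqrt{\ell_{p_1}/n}+\Delta/\sqrt{np_1}$.

\begin{theorem}[Power of Offset-GKnock]\label{thPower}
Suppose that Conditions \ref{C1}--\ref{C3} hold, $m\le c_*n$ and $p_1\to\infty$. For every $\epsilon>0$ there is a constant $C$ such that, if $\beta_{\min}\ge C\sigma\psi_n$, then Algorithm 1 satisfies $\liminf{\rm Power}\ge1-\epsilon$.
\end{theorem}

For $m=\lceil\sqrt n\rceil$, this replaces $\log(2p)$ in the signal condition of \citet{Su} by $\log(ep/p_1)$. It uses Conditions \ref{C1} and \ref{C2} in place of their eigenvalue and mutual incoherence conditions. The next result identifies the constant.

\begin{theorem}[Sharp constant]\label{thSharp}
Let $X$ have independent $N(0,1)$ entries given $U$, with $p\le(1/2-c_0)n$ and $\gamma\le\gamma_0$. Suppose that Condition \ref{C3} holds, $p_1\to\infty$, $p_1/p\to0$, $m\le c_*n$ and $m=o(\sqrt n(p_1\ell_{p_1})^{2/3})$. If, for some $\epsilon>0$,
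\[
\beta_{\min}\ge(1+\epsilon)\,\sigma\sqrt{\frac{2\ell_{p_1}}{(1-\gamma)n}},
\]
then Algorithm 1 with the pilot \eqref{b1} satisfies ${\rm Power}\to1$.
\end{theorem}

These three results are proved in S.3--S.5.

\section{Optimality: The selection threshold}\label{opt}

\subsection{Lower bounds for fixed designs}

The second term of \eqref{rate} comes from the following fact. A piecewise monotone function, together with a slightly smaller noise level, can imitate any mean vector of length much less than $\sigma\Delta$.

\begin{lemma}[Imitating a mean vector]\label{mimic}
For all $\mu\in\R^n$ and $\sigma>0$, there are $\sigma'>0$ and a random $h\in\cM_m$ such that the mixture of $N(h,\sigma'^2I)$ over $h$ is within total variation distance $C\|\mu\|/(\sigma\Delta)$ of $N(\mu,\sigma^2I)$. The constant $C$ is absolute.
\end{lemma}

\begin{theorem}[Lower bounds for all procedures]\label{thLower}
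Fix any design and any $m$-valid procedure, and let $g=0$.
\begin{enumerate}
\item[(i)] For every $\beta$, $\PP(\wh\cS\ne\emptyset)\le q+C\|X\beta\|/(\sigma\Delta)$.
\item[(ii)] Let $\beta$ equal $b>0$ on $\cS$. For every $\Lambda>1$, the power averaged over all sets $\cS$ of size $p_1$ is at most
\[
\frac{q\Lambda}{\Lambda-1}+\Phi\Big\{\Phi^{-1}\Big(\frac{q\Lambda p_1}{p-p_1+1}\wedge1\Big)+\frac b\sigma\max_j\|X_j\|\Big\}.
\]
This part uses FDR control only at $g=0$ and at the true $\sigma$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Cost of the sign-flip property]\label{thFlip}
Suppose that $\PP(j\in\wh\cS)\le1/2$ whenever $\beta_j=0$, $g\in\cM_m$ and $\sigma>0$. Then, at $g=0$ and for every $\beta$,
\[
\PP(j\in\wh\cS)\le\frac12+\frac{C\|X_j\|\,|\beta_j|}{\sigma\Delta}.
\]
\end{theorem}

The hypothesis holds for every knockoff filter whose statistics have the sign-flip property over $\cM_m$. It also holds for the Benjamini--Hochberg procedure at level $q\le1/2$ with $p$-values that are valid over $\cM_m$. If $\|X_j\|\asymp\sqrt n$, such methods need signals of order $\sigma\Delta/\sqrt n$ for full power. This is $\sqrt{p_1}$ times the second term of $\sigma\psi_n$. The proofs are in S.6.

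\subsection{The threshold for Gaussian designs}

Call a sequence $b_n$ \emph{attainable} if some procedure is $m$-valid at almost every design and has power tending to one, uniformly over all $\beta$ with $|\cS|=p_1$ and $\beta_{\min}\ge\sigma b_n$, and all $g$ satisfying Condition \ref{C3}.

\begin{corollary}[Selection threshold]\label{cor}
Let $X$ have independent $N(0,1)$ entries given $U$. Suppose that $p\le(1/2-c_0)n$, $p_1\to\infty$, $p_1/p\to0$ and $K=\lceil\sqrt n\rceil\le m\le c_*n$. Put $m_*=\sqrt n(p_1\ell_{p_1})^{2/3}$ and $b_*=\sqrt{2\log(p/p_1)/n}$.
\begin{enumerate}
\item[(i)] The sequence $b_n$ is attainable if $b_n/\psi_n\to\infty$, and is not if $b_n/\psi_n\to0$.
\item[(ii)] If $m/m_*\to0$ and $0<\epsilon<1$, then $(1+\epsilon)b_*$ is attainable and $(1-\epsilon)b_*$ is not.
\item[(iii)] If $m/m_*\to\infty$, then no constant multiple of $b_*$ is attainable.
\end{enumerate}
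In each negative case, the worst-case power is at most $q+o(1)$.
\end{corollary}

\section{Conclusion}\label{concl}

A bound on the number of monotone pieces of $g$ is enough for finite-sample FDR control in PLM. For Gaussian designs this protection has no first-order cost when $m$ is of smaller order than $m_*$, and \eqref{rate} gives its cost beyond that point. Attaining the rate requires giving up valid inference for each separate coefficient.

Our results assume Gaussian errors and $n\ge2p+K$, and the power is evaluated at well-approximated functions. We have not studied the procedure numerically. The main open question is whether a polynomial-time bound on the offset retains the optimal rate.

\appendix
\section*{Supplementary material}
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}

\subsection*{S.1\quad Auxiliary results}

We use three standard facts \citep{BLM,Ve,DS}. Here $\xi$ is a standard Gaussian vector.
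\begin{itemize}
\item[(F1)] $\var f(\xi)\le\EE\|\nabla f(\xi)\|^2$.
\item[(F2)] If $f$ is 1-Lipschitz, then $\PP\{f(\xi)>\EE f(\xi)+x\}\le e^{-x^2/2}$. If $\zeta$ is uniform on the unit sphere of $\R^d$, then $\PP\{|f(\zeta)-\EE f(\zeta)|>x\}\le2e^{-cdx^2}$.
\item[(F3)] With probability at least $1-2e^{-x^2/2}$, all singular values of a $d\times k$ standard Gaussian matrix, $k\le d$, are within $\sqrt k+x$ of $\sqrt d$.
\end{itemize}

\begin{lemma}\label{geom}
Let $Z$ be as in Algorithm 1.
\begin{enumerate}
\item[(a)] If $h\in\cM_k$ has break points $I$, then $\TV(h)\le2\sqrt{k+1}\|h\|$ and $\|h\|^2\le h\T Lh+2\|h_I\|^2$.
\item[(b)] $Q\cM_k\subset\cM_{3k}$ for $k\ge K$.
\item[(c)] For $x\in\R^n$ and an integer $J\ge1$, there is $x'\in\cM_J$ with fewer than $J$ nonzero increments and $\|x-x'\|\le\sqrt n\TV(x)/J$.
\item[(d)] For $\delta,\kappa\in(0,1)$ there is $\nu'>0$ such that, for large $n$ and $k\le3\nu'n$, every set of unit vectors in $\cM_k$ contains a $\delta$-net of itself of size at most $e^{\kappa n}$.
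\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $\TV(h)=\sum_r|h_{i_r}-h_{i_{r-1}}|\le2\|h_I\|_1$, and $|I|\le k+1$. Increments within a piece have a common sign, so
\[
\|h\|^2-h\T Lh=\frac{h_1^2+h_n^2}2+\frac12\sum_{i<n}(h_{i+1}-h_i)^2\le\frac{h_1^2+h_n^2}2+\frac12\sum_r(h_{i_r}-h_{i_{r-1}})^2\le2\|h_I\|^2.
\]

(b) The map $Q$ subtracts a constant within each block. Add the endpoints of the blocks to the break points.

(c) Start with $x_1'=x_1$. Keep $x'$ constant until $x_i$ differs from it by more than $\TV(x)/J$, and then reset it to $x_i$. Each reset uses more than $\TV(x)/J$ of the variation, so there are fewer than $J$ resets.

(d) Let $J=\lceil8\sqrt{(3\nu'n+1)n}/\delta\rceil$. By (a) and (c), each unit vector of $\cM_k$ is within $\delta/4$ of one of at most $\binom nJ$ subspaces of dimension $J$. Hence $(en/J)^J(1+16/\delta)^J$ balls of radius $\delta/2$ cover these vectors. This number is at most $e^{\kappa n}$ if $\nu'$ is small. Choose one point of the set from each ball that meets it.
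\end{proof}

\subsection*{S.2\quad Proofs of Lemma \ref{cover} and Theorem \ref{thFDR}}

\begin{proof}[Proof of Lemma \ref{cover}]
Take $(h,\sigma')=(g,\sigma)$. By Chebyshev's inequality, \eqref{t1} fails with probability at most $\alpha/2$. Since $v_u\T X=0$, we have $v_u\T(Y-g)=v_u\T\varepsilon$. Also $|\cU_k|\le2^ke^{k\ell_k}$. So \eqref{t2} fails with probability at most
\begin{equation}\label{union}
\sum_{k=1}^p2^ke^{k\ell_k}\cdot\frac\alpha2e^{-3k\ell_k}=\frac\alpha2\sum_{k=1}^p(2e^{-2\ell_k})^k\le\frac\alpha2\sum_{k\ge1}(2e^{-2})^k\le\frac\alpha2 .
\end{equation}
This proves the lemma. By dominated convergence, the left side of \eqref{union} also tends to zero as $p\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thFDR}]
Condition on $Y^\perp$, $|D-a|$ and any auxiliary randomization. This fixes $a$, $w$, $\cC$ and $N(\cdot)$. Put $\mu_j=\sqrt{s_j/2}\,\beta_j+E_j\T g-a_j$. By \eqref{D}, the signs of $D_j-a_j$ are conditionally independent, with odds $\exp(2\mu_j|D_j-a_j|/\sigma^2)$ of being positive. Thus $W_j$ is positive with probability at most $1/2$ for each $j$ in
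\[
\mathcal H=\{j:w_j\ne0,\ w_j\mu_j\le0\}.
\]
A selected $j\notin\mathcal H$ with $w_j\beta_j\le0$ must have $w_j(E_j\T g-a_j)>0$. If $g\in\cC$, there are at most $N(T)\le q_2R(T)$ such indices. Let $V^\pm(t)=|\{j\in\mathcal H:\pm W_j\ge t\}|$. By \eqref{Thr},
\[
\frac{|\{j\in\wh\cS:w_j\beta_j\le0\}|}{|\wh\cS|\vee1}\le\mathbf 1(g\notin\cC)+q_2+q_1\frac{V^+(T)}{1+V^-(T)}.
\]

It remains to show that the last ratio has mean at most one. Following \citet{BC19}, write each $\sign(W_j)$, $j\in\mathcal H$, as an independent mixture of a fair coin and the constant $-1$. Condition further on the set of fair coins and on all other signs. Restricting $V^\pm$ to the fair coins leaves $V^+$ unchanged and can only decrease $V^-$.

For independent fair coins, \citet{BC15} show that $V^+(t)/\{1+V^-(t)\}$ is a supermartingale in increasing $t$, with initial mean at most one. The filtration at $t$ contains $V^\pm(t)$ and the signs with $|w_j|<t$. Since $N(\cdot)$ is fixed, $T$ is a stopping time for this filtration. Optional stopping completes the proof.
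\end{proof}

\subsection*{S.3\quad The size of the offset}

Let $\eta_{k,J}$ be the smallest number such that $|(Eu)\T x|\le\eta_{k,J}\sqrt k\|Qx\|$ for all $u\in\cU_k$ and $x\in\cM_J$. By the Cauchy--Schwarz inequality, $\eta_{k,J}\le1$.

\begin{lemma}\label{offset}
Suppose that Conditions \ref{C2} and \ref{C3} hold, $m\le c_*n$ and $p\to\infty$. For every $\epsilon>0$ there is $C$ such that the following has probability at least $1-\epsilon-o(1)$. For all $h\in\cC$ and all integers $1\le k\le p$ and $1\le J\le\nu n$, the $k$th largest of the numbers $|E_j\T h|$ is at most
\[
C\sigma\Big(\eta_{k,J}\sqrt{\ell_k}+\frac nJ\frac{\Delta}{\sqrt k}\Big).
\]
\end{lemma}

\begin{proof}
By scaling, take $\sigma=1$. Since $\|A\|\le2$, Condition \ref{C2} gives
\begin{equation}\label{angle}
\|Qx\|^2\le6C_0\|Mx\|^2\qquad\text{for }x\in\cM_{\lfloor\nu n\rfloor}.
\end{equation}
Coordinate vectors lie in $\cM_2$, and $Q_{ii}\ge1/2$. Hence $1/(12C_0)\le M_{ii}\le1$.

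\emph{Moments.} For a pair $(h,\sigma')$, put $f=Mh$, $\theta_i=f_i/\sqrt{M_{ii}}$ and $\tau^2=\sigma'^2+\|\theta\|^2/n$. Under this pair, $z_i\sim N(\theta_i,\sigma'^2)$, and the covariance matrix of $z$ has norm at most $12C_0\sigma'^2$. Using $\tr(AM)=0$ for the means and (F1) for the variances, we obtain
\begin{align*}
\EE\Gamma_1&=n\tau^2,&\var\Gamma_1&\le Cn\tau^4,\\
\EE\Gamma_2&=f\T Af,&\var\Gamma_2&\le Cn\tau^4,\\
\EE\Gamma_3&=3n\tau^4+\|\theta\|_4^4-3\|\theta\|^4/n,&\var\Gamma_3&\le C\tau^2(\|\theta\|_4^6+n\tau^6).
\end{align*}
At the true pair, $\|\theta\|\le C$ by Condition \ref{C3}. So, with probability at least $1-\epsilon$,
\begin{equation}\label{typ}
|\Gamma_1-n|+|\Gamma_2|+|\Gamma_3-3n|\le C\sqrt n .
\end{equation}
By \eqref{union}, with probability $1-o(1)$ we also have $|v_u\T\varepsilon|\le t_u\|v_u\|$ for all $u$. We work on these two events, with $n$ large.

\emph{Variation of the members of $\cC$.} Let $h\in\cC$, with corresponding $\sigma'$. The first test in \eqref{t1} gives $|n\tau^2-n|\le C\sqrt n(1+\tau^2)$. Hence $|\tau^2-1|\le C/\sqrt n$ and $\sigma'\le2$. The second test then gives $f\T Af\le C\sqrt n$, and the third gives
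\[
\|\theta\|_4^4\le3\|\theta\|^4/n+C\sqrt n+C\|\theta\|_4^3.
\]
Since $Cx^3\le x^4/2+C'$, it follows that $\|\theta\|_4^2\le\sqrt{6/n}\,\|\theta\|^2+Cn^{1/4}$. Moreover,
\[
\|f\|_{(4m)}^2\le2\sqrt m\|f\|_4^2\le2\sqrt m\|\theta\|_4^2,\qquad \|\theta\|^2\le12C_0\|Qh\|^2.
\]
Condition \ref{C2} with $k=m$ therefore yields
\[
\|Qh\|^2\le C\sqrt n+C\sqrt m\,n^{1/4}+96\sqrt6\,C_0^2\sqrt{m/n}\,\|Qh\|^2 .
\]
The last coefficient is below $1/2$ because $m\le c_*n$. As $m\ge\sqrt n$, we get $\|Qh\|\le Cm^{1/4}n^{1/8}$. Lemma \ref{geom}(a) and (b) now give
\[
\TV(Qh)\le Cm^{3/4}n^{1/8}=C\sqrt n\,\Delta.
\]

\emph{Pooled bias.} Let $u\in\cU_k$. Both $Eu$ and $v_u$ lie in $\col(Q)$, so their entries sum to zero. By \eqref{t2}, Condition \ref{C3} and $t_u\ge1$,
\begin{align*}
|(Eu)\T h|&\le|(Eu-v_u)\T Qh|+|v_u\T(h-Y)|+|v_u\T\varepsilon|+|v_u\T Qg|\\
&\le C\sqrt n\,\Delta\|Eu-v_u\|_*+(3+C_1)t_u\|v_u\|\le C\omega(u).
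\end{align*}
To bound $\omega(u)$, let $\mathcal B=\{x:\sum_ix_i=0,\ \TV(x)\le\sqrt n\Delta\}$. This set is compact and convex, so the minimax theorem for convex--concave functions gives
\[
\omega(u)=\min_{v\in\col(M)}\max_{x\in\mathcal B}\{t_u\|v\|+(Eu-v)\T x\}=\max\{(Eu)\T x:x\in\mathcal B,\ \|Mx\|\le t_u\}.
\]
For such an $x$, take $x'$ from Lemma \ref{geom}(c), so that $\|x-x'\|\le n\Delta/J$. By \eqref{angle}, $\|Qx'\|\le C(t_u+n\Delta/J)$. Therefore
\[
(Eu)\T x\le\sqrt k\,n\Delta/J+\eta_{k,J}\sqrt k\|Qx'\|\le C\sqrt k\,(\eta_{k,J}t_u+n\Delta/J).
\]
Finally, let $u$ carry the signs of the $k$ entries of $E\T h$ that are largest in absolute value. The $k$th largest is then at most $(Eu)\T h/k$, and $t_u\le C\sqrt{k\ell_k}$.
\end{proof}

\subsection*{S.4\quad Proof of Proposition \ref{gauss}}

Put $n_*=n-K$, and let $G'$ be an independent copy of $G$. We may generate $\col(O)$ as the orthogonal complement of $\col(QX)$ in $\col[QX,QG']$. By (F3), the smallest singular value of $[QG,QG']$ is at least $c\sqrt n$ with probability tending to one. The matrix $[QX\Sigma_0^{-1/2},QG']$ differs from it by $o(\sqrt n)$ in norm. This proves Condition \ref{C1} for small $\gamma$.

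Under Condition \ref{C1} the square root in \eqref{ko} is invertible, so $M$ projects onto $\col[Z,X,G']^\perp$. By the same perturbation bound, $M$ is within $o(1)$ in norm of its value for $F=0$. Since $\tr M\ge c_0n$, so is $A$. It therefore suffices to prove $\Psi_k(h)\ge(23/40)c_0^2$ for unit vectors $h\in Q\cM_k$ when $F=0$, and to take $C_0=2/c_0^2$.

For $F=0$, $M$ is a uniformly random projection of rank $n_*-2p$ in $\col(Q)$. Put $\delta=c_0^2/40$. The number $\lambda$ is an average of terms $\zeta\T L\zeta$, each with $\zeta$ uniform on the unit sphere of $\col(Q)$. Since $|\tr(LQ)|\le K$, (F2) gives $\EE|\lambda|\le K/n_*+C/\sqrt n\to0$. So $|\lambda|\le\delta$ with probability tending to one.

Fix a unit vector $h\in Q\cM_k$. By Lemma \ref{geom}(b), it has a set $I$ of at most $4k$ break points. By rotation invariance,
\[
f=Mh=\rho h+\sqrt{\rho(1-\rho)}\,\zeta,
\]
where $\rho=\|Mh\|^2$ and $\zeta$ is uniform on the unit sphere of $\col(Q)\cap h^\perp$. Here $\rho$ is distributed as the sum of $n_*-2p$ squared coordinates of a uniform unit vector in $\R^{n_*}$. We have
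\[
\EE\rho\ge2c_0-o(1),\quad \EE\zeta\T Lh=0,\quad |\EE\zeta\T L\zeta|\le\frac{K+1}{n_*-1},\quad \EE\|\zeta_I\|^2\le\frac{4k}{n_*-1}.
\]
Let $\nu\le\delta/10$. By (F2), outside an event of probability $Ce^{-c\delta^2n}$, we have $\rho\ge c_0$, and $|\zeta\T Lh|$, $|\zeta\T L\zeta|$ and $\|\zeta_I\|^2$ are at most $\delta$. Then
\[
f\T Lf\ge\rho^2h\T Lh-3\delta,\qquad 4\|f_I\|^2\ge2\rho^2\|h_I\|^2-\delta,
\]
where the second bound uses $\|x+y\|^2\ge\|x\|^2/2-\|y\|^2$. If also $|\lambda|\le\delta$, Lemma \ref{geom}(a) gives $\Psi_k(h)\ge c_0^2-5\delta$.

Decrease $\nu$ so that Lemma \ref{geom}(d) provides, for each $k$, a $\delta$-net of the unit vectors of $Q\cM_k$ of size at most $e^{c\delta^2n/2}$. A union bound covers all these nets. The function $\Psi_k$ is 12-Lipschitz on the unit ball, so $\Psi_k\ge c_0^2-17\delta=(23/40)c_0^2$ at every unit vector of $Q\cM_k$.\qed

\subsection*{S.5\quad Proofs of Theorems \ref{thPower} and \ref{thSharp}}

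Both proofs use the following criterion. Fix $0<\epsilon'\le\min(q_1,q_2)/8$ and $t>0$, and put $k=\lceil\epsilon'p_1\rceil$. Call $j\in\cS$ \emph{good} if
\[
|\wh b_j|\ge t,\qquad|\wh b_j-\beta_j|\le|\beta_j|/4,\qquad|D_j/\sqrt{\gamma n}-\beta_j|\le|\beta_j|/4 .
\]
For a good $j$, both $\wh b_j$ and $D_j-a_j$ have the sign of $\beta_j$, because $3/4>5/8$. Hence $W_j\ge t$. Suppose that
\begin{itemize}
\item[(P1)] at most $3k$ signals are not good, and at most $k$ nulls have $|\wh b_j|\ge t$;
\item[(P2)] for each $h\in\cC$, at most $k$ indices have $|E_j\T h|>\sqrt{\gamma n}\,t/2$.
\end{itemize}
Then $R(t)\ge p_1-3k$, $|\{j:W_j\le-t\}|\le4k$ and $N(t)\le k$. For large $p_1$, both inequalities in \eqref{Thr} hold at the smallest element of $\mathcal W\cap[t,\infty)$. So all good signals are selected, and they form a fraction at least $1-3\epsilon'-o(1)$ of $\cS$. It suffices to verify (P1) and (P2) with probability $1-\epsilon'-o(1)$, and then to take $\epsilon'$ small.

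\begin{proof}[Proof of Theorem \ref{thPower}]
We have $\bar X\T X=\bar X\T\bar X=\Sigma^*-\gamma nI\succeq\gamma nI$. Hence $\sqrt{\gamma n}(\wh b^{(0)}-\beta)$ and $D-\sqrt{\gamma n}\beta$ both have the form $B(Qg+\varepsilon)$ with $\|B\|\le1$. Apply (F2) to the norm of each set of $l$ coordinates of $B\varepsilon/\sigma$, with $x=2\sqrt{l\ell_l}$. Outside an event of probability $\sum_le^{-l\ell_l}=o(1)$,
\begin{equation}\label{topk}
\|B(Qg+\varepsilon)\|_{(l)}\le\sigma(3\sqrt{l\ell_l}+C_1)\qquad\text{for all }l\le p.
\end{equation}
So fewer than $k$ entries of either vector exceed $(3+C_1)\sigma\sqrt{\ell_k}$ in absolute value. Also $\ell_k\le\ell_{p_1}+\log(1/\epsilon')$. Take $t=\beta_{\min}/2$. If the constant in $\beta_{\min}\ge C\sigma\psi_n$ is large enough, (P1) follows. So does (P2), by Lemma \ref{offset} with $J=\lfloor\nu n\rfloor$ and $\eta_{k,J}\le1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thSharp}]
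We may assume $\epsilon\le1$. Put $\ell=\ell_{p_1}$, $b_0=\sigma\sqrt{2\ell/\{(1-\gamma)n\}}$ and $t=(1+\epsilon/2)b_0$. The assumptions give $\ell\to\infty$, $p_1\ell=o(n)$ and $\Delta=o(\sqrt{p_1\ell})$. By Proposition \ref{gauss}, Conditions \ref{C1} and \ref{C2} hold with probability tending to one.

\emph{Proof of (P1).} Condition \ref{C3} and $\tr M\ge c_0n$ give $\wh\sigma/\sigma\to1$ in probability. By \eqref{topk} and $l\ell_l\ge\log(ep)$, the vector $\beta$ satisfies the constraints that define $\wt b$ with probability tending to one. Then $\beta-\wt b$ has at most $2p_1$ nonzero entries, and $\|\beta-\wt b\|\le C\sqrt{p_1}\,b_0$. From \eqref{b1},
\[
\wh b^{(1)}-\beta=\xi+r,\qquad \xi=\frac{\bar X\T\varepsilon}{(1-\gamma)n},\qquad r=\frac{(\Sigma^*-nI)(\beta-\wt b)+\bar X\T Qg}{(1-\gamma)n}.
\]
The matrix $\Sigma^*$ is Wishart with $n-K$ degrees of freedom. By (F3) and a union bound over $e^{o(n)}$ subsets, all principal submatrices of $\Sigma^*/n-I$ of order $3p_1$ have norm $o_P(1)$, uniformly. Hence $\|r\|_{(p_1)}=o_P(\sqrt{p_1}\,b_0)$. It follows that only $o_P(p_1)$ indices have $|r_j|>\epsilon b_0/8$.

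Given the design, each $\xi_j$ is centered normal with variance $\{1+o_P(1)\}b_0^2/(2\ell)$, uniformly in $j$. The conditional expected number of $j$ with $|\xi_j|>(1+\epsilon/4)b_0$ is thus at most
\[
2p\exp[-\{(1+\epsilon/4)^2-o_P(1)\}\ell]=o_P(p_1).
\]
Since $\ell\to\infty$, only $o_P(p_1)$ signals have $|\xi_j|>\epsilon b_0/8$ or $|D_j/\sqrt{\gamma n}-\beta_j|>b_0/4$. Outside these exceptional sets, every null has $|\wh b_j^{(1)}|<t$ and every signal is good.

\emph{Proof of (P2).} Fix $\eta\in(0,1)$. Given $\Sigma^*$, rotation invariance makes $Eu/\sqrt k$ uniform on the unit sphere of $\col(Q)$ for each $u\in\cU_k$. By (F2), its inner product with a fixed unit vector exceeds $\eta/2$ in absolute value with probability at most $2e^{-c\eta^2n}$. Also $|\cU_k|=e^{o(n)}$.

Take $J=\lfloor\nu'n\rfloor$, with $\nu'\le\nu$ so small that the unit vectors of $Q\cM_J$ have an $\eta/2$-net of size at most $e^{c\eta^2n/2}$ (Lemma \ref{geom}). A union bound gives $\eta_{k,J}\le\eta$ with probability tending to one. The bound of Lemma \ref{offset} is then at most $C\{\eta+o(1)\}\sigma\sqrt\ell$, where $C$ does not depend on $\eta$. For small $\eta$ this is below $\sqrt{\gamma n}\,t/2$.
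\end{proof}

\subsection*{S.6\quad Proofs for Section \ref{opt}}

\begin{proof}[Proof of Lemma \ref{mimic}]
Take $\sigma=1$ and put $\vartheta=40\|\mu\|/\Delta$. The claim is trivial unless $0<\vartheta\le1/4$. Set
\[
\kappa=\tfrac12(\sqrt n/m)^{1/4}\le\tfrac12,\qquad v=\vartheta\kappa^2m/n\le\kappa^2/4,\qquad\sigma'^2=1-v .
\]
Then $mv=\vartheta\Delta^2/4$ and $nv^2\kappa^4=\vartheta^2/256$.

\emph{The prior.} Draw the coordinates $h_i$ independently. If $|\mu_i|>\sqrt v/14$, take $h_i\sim N(\mu_i,v)$, which reproduces $N(\mu_i,1)$ exactly. Otherwise put $x=\min\{\kappa,v/(7|\mu_i|)\}$, so that $x\ge2\sqrt v$, and let
\[
y=\frac{\mu_i^2+3v}{x^2}\in[0,1],\quad\pi=\frac{v+\mu_i^2}{5x^2},\quad\delta_1=\frac{\mu_i(4-y)}{3x},\quad\delta_2=\frac{\mu_i(y-1)}{6x}.
\]
Give $h_i$ mass $(\pi\pm\delta_l)/2$ at $\pm lx$ for $l=1,2$, and mass $1-2\pi$ at zero. This is a probability law, because $|\delta_l|\le4v/(21x^2)\le\pi$ and $2\pi\le v/(2x^2)\le1/8$. Its first three moments are
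\[
x(\delta_1+2\delta_2)=\mu_i,\qquad5\pi x^2=v+\mu_i^2,\qquad x^3(\delta_1+8\delta_2)=\mu_i^3+3\mu_iv,
\]
which are those of $N(\mu_i,v)$.

\emph{Its sparsity.} In both cases, $\PP(h_i\ne0)\le v/(2\kappa^2)+196\mu_i^2/v$. Summing over $i$, the expected number of nonzero entries is at most $\vartheta m$. A vector with at most $m/2$ nonzero entries has at most $m$ nonzero increments, and so lies in $\cM_m$. By Markov's inequality, $\PP(h\notin\cM_m)\le2\vartheta$.

\emph{The distance.} Consider a coordinate of the second kind. Let $\varphi$ be the density of $N(0,1-v)$. Let $f_0$ and $f_1$ be its convolutions with the law of $h_i$ and with $N(\mu_i,v)$, and let $d_l$ be the difference between the $l$th moments of these two mixing laws. Then $f_1$ is the density of $N(\mu_i,1)$, and $\varphi/f_1\le(1-v)^{-1/2}e^{\mu_i^2/(2v)}\le2$. Expanding $(f_0-f_1)/\varphi$ in Hermite polynomials gives
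\[
\int\frac{(f_0-f_1)^2}{f_1}\le2\int\frac{(f_0-f_1)^2}{\varphi}=2\sum_{l\ge4}\frac{d_l^2}{l!\,(1-v)^l}.
\]
For $l\ge4$ we have $\EE|h_i|^l\le2v(2\kappa)^{l-2}\le8v\kappa^2$. The $l$th absolute moment of $N(\mu_i,v)$ is at most $(2\sqrt v)^l\sqrt{l!}$. Since $v\le1/16$, the sum is at most $C(v^2\kappa^4+v^4)\le Cv^2\kappa^4$.

The Kullback--Leibler divergence is bounded by the $\chi^2$ divergence and adds over coordinates, so it is at most $C\vartheta^2$ in total. Pinsker's inequality bounds the total variation distance by $C\vartheta$. Replacing $h$ by zero when $h\notin\cM_m$ adds at most $2\vartheta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thLower}]
(i) When $\beta=0$, the FDR equals $\PP(\wh\cS\ne\emptyset)$. This probability is therefore at most $q$ under each $N(h,\sigma'^2I)$ with $h\in\cM_m$, and under mixtures of these laws. Apply Lemma \ref{mimic} with $\mu=X\beta$.

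(ii) Write $\PP_{\cS}$ for the law when $\beta$ equals $b$ on $\cS$ and zero elsewhere. Draw $\cS$ uniformly, then draw $j\in\cS$ uniformly, and put $\cS'=\cS\setminus\{j\}$. Given $\cS'$, the index $j$ is uniform on its complement. Let $B_j=\{j\in\wh\cS,\ |\wh\cS|\le\Lambda p_1\}$. FDR control gives $\sum_{j\notin\cS'}\PP_{\cS'}(B_j)\le q\Lambda p_1$, so the average of $\PP_{\cS'}(B_j)$ is at most $q\Lambda p_1/(p-p_1+1)$. By the Neyman--Pearson lemma,
\[
\PP_{\cS}(B_j)\le\Phi\big[\Phi^{-1}\{\PP_{\cS'}(B_j)\}+b\max_l\|X_l\|/\sigma\big].
\]
The right side is increasing and concave in $\PP_{\cS'}(B_j)$, so Jensen's inequality gives the second term of the bound. If $|\wh\cS|>\Lambda p_1$, the false discovery proportion exceeds $1-1/\Lambda$. This event has $\PP_{\cS}$-probability at most $q\Lambda/(\Lambda-1)$, which gives the first term.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thFlip}]
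Apply Lemma \ref{mimic} with $\mu=X_j\beta_j$, and translate both laws by $\sum_{l\ne j}X_l\beta_l$. Every component of the translated mixture has $\beta_j=0$ and $g\in\cM_m$, so the mixture selects $j$ with probability at most $1/2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The positive statements follow from Theorems \ref{thFDR}--\ref{thSharp} and Proposition \ref{gauss}, with $\gamma$ small enough in (ii). They are uniform because those results hold along every sequence of parameters.

For the negative statements, let $g=0$ and let all nonzero coefficients equal $\sigma b_n$. Then $\EE\|X\beta\|\le\sigma b_n\sqrt{np_1}$, and $\max_j\|X_j\|/\sqrt n\to1$ in probability. If $b_n=o(\Delta/\sqrt{np_1})$, Theorem \ref{thLower}(i) bounds the power by $q+o(1)$. If $b_n\le(1-\epsilon)b_*$, the same bound follows from Theorem \ref{thLower}(ii): use $\Phi^{-1}(x)\sim-\sqrt{2\log(1/x)}$ as $x\to0$, and then let $\Lambda\to\infty$. Along subsequences, each negative statement falls under one of these two cases.
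\end{proof}

\end{document}
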